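# The Critical Exponent for Runaway in Distributed Fixed-Time Control of Multiple AUV Systems with Input Saturations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time formation controllers for autonomous underwater vehicles (AUVs) raise each earth-frame coordinate of a consensus error to a power $\iota>1$, whereas thrusters saturate along the body axes. This study asks how large $\iota$ may be. The setting is the sliding motion of the controller of Van et al., with linear damping, a resting leader, no disturbances and a sublinear exponent of at least $1/2$. Let $r$ be a vehicle's smallest axial top speed divided by the root mean square of the other two, and let

$$\iota_c(r)=\log_2\frac{2+r}{1-r},\qquad \iota_c(1)=\infty .$$

If $\iota>\iota_c(r)$, three identical vehicles can run away to infinity at full thrust. This holds for all gains, given suitable graph weights and desired attitudes and a large enough torque limit. For $r\le0.88$ and for $r=1$ the threshold is exact: at or below it, no network has a runaway with settling attitudes and limiting mean velocities. Within a class of odd homogeneous invertible replacements for the power, exactly those parallel to a linear map exclude such runaways for all fleets. A radial power keeps the position errors ultimately bounded whenever the angular velocities tend to zero.

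## I. Introduction

Groups of AUVs are often required to assemble within a known time. Fixed-time control [1] meets this requirement with two powers of the error. A power $\gamma<1$ acts near the target, and a power $\iota>1$ acts far from it. Van et al. [2] apply both powers to the consensus errors of six-degree-of-freedom vehicles, and treat thruster saturation with an auxiliary variable of the type used in [3]. Their design permits every $\iota>1$.

It is known that a bounded input rules out a global fixed settling time, already for an integrator; see the review [4]. In favourable cases, fixed-time convergence only degrades to finite-time convergence [5]. This suggests that the power $\iota$ becomes useless under saturation but does no harm.

Results on saturated networks point the same way. Linear feedback gives global leader-following consensus of saturated double integrators on undirected graphs [6]. Wei et al. [7] find invariant balls for direction-preserving and componentwise signum protocols. Xu et al. [8] treat monotone actuation maps that act axis by axis in a common frame, or that are gradients of convex functions. Drift and instability are known to arise from offsets [8], inconsistent measurements [9] and misaligned frames [10]. Those mechanisms are absent from [2]. There, however, two componentwise nonlinearities act in different, exactly known frames, and their composition need not be monotone.

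Two familiar observations lie behind the construction below. Clipping changes the direction of a multivariable command [11], and a componentwise nonlinearity can bias vectors that average to zero [12]. The works above leave three questions open: (i) whether the fixed-time power can make a saturated formation diverge, (ii) at which exponent this begins, and (iii) what may replace the power. In the setting of the abstract, the contributions are as follows.

- In contrast with [8]–[10], divergence is obtained without any sensing or actuation error. With suitable attitudes and torque limits, it occurs above $\iota_c$ on every weakly pinned connected graph with at least three vehicles.
- In contrast with [4], [5], the obstruction concerns boundedness. For steady runaways its threshold is found exactly when $r\le0.88$ or $r=1$.
- In contrast with the sufficient structural conditions in [7], [8], the admissible high-order terms that exclude steady runaways for all fleets are characterised completely.

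## II. Fixed-Time Stability, Graph Theory, Speed Boxes and Problem Formulation

### A. Fixed-time stability

The Euclidean norm is $|\cdot|$, and $z^{[p]}$ has entries $|z_k|^p\operatorname{sign}z_k$. The entrywise set-valued sign is $\operatorname{Sgn}$, with $\operatorname{Sgn}0=[-1,1]$.

**Lemma 1** ([1]). *If $W\ge0$ is absolutely continuous and $\dot W\le-c_1W^p-c_2W^q$, with $c_1,c_2>0$ and $0<p<1<q$, then $W=0$ after time $1/(c_1(1-p))+1/(c_2(q-1))$.*

### B. Graph theory

The $N$ vehicles communicate over a connected undirected graph with weights $a_{ij}$ and Laplacian $L$. The pinning gains $b_i\ge0$ are not all zero, so $H=L+\operatorname{diag}(b_i)$ is positive definite. It acts on lists of vectors by

$$(Hw)_i=\sum_ja_{ij}(w_i-w_j)+b_iw_i .\tag{1}$$

### C. Dynamics of AUVs and speed boxes

The model is that of [2], [13]. With the index $i$ suppressed, the pose $\eta$ consists of a position and Euler angles $\Theta$, and the body velocity is $\upsilon=(v,\omega)$. Then $\dot\eta=J\upsilon$ with $J=\operatorname{diag}(R,T)$, where $R(\Theta)\in SO(3)$ and $T(\Theta)$ is the Euler rate matrix, and

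$$\begin{aligned}M_v\dot v&=M_vv\times\omega-D_vv+f,\\ M_\omega\dot\omega&=M_\omega\omega\times\omega+M_vv\times v-D_\omega\omega+m .\end{aligned}\tag{2}$$

The inertia and damping matrices are constant, diagonal and positive definite. The input $(f,m)=\operatorname{sat}(\tau)$ is clipped entrywise to $|f_k|\le\bar f_k$ and $|m_k|\le\Lambda$.

The top speeds $V_k=\bar f_k/(D_v)_{kk}$ are the half-sides of the *speed box* $V$. Its angle $\theta$ and ratio $r\in(0,1]$ are defined by

$$\sin\theta=V_{\min}/|V|,\qquad r=\sqrt2\tan\theta .$$

A very large earth-frame command in the direction $-y$ produces a steady velocity in the convex set

$$\mathcal F(R,y)=-R\operatorname{diag}(V)\operatorname{Sgn}(R^Ty).$$

**Lemma 2.** *Let $y\neq0$.*

*(i) Every $w\in\mathcal F(R,y)$ satisfies $-w\cdot y\ge V_{\min}|y|\ge|w||y|\sin\theta$.*

*(ii) If $|w|=|V|$ and $-w\cdot y>|w||y|\sin\theta$, there is $R\in SO(3)$ such that $R^Ty$ has no zero entry and $\mathcal F(R,y)=\{w\}$.*

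*Proof.* For (i), use $-w\cdot y=\sum_kV_k|(R^Ty)_k|$ and $|w|\le|V|$. For (ii), note that $V\cdot u$ takes every value in $(V_{\min},|V|]$ on unit vectors $u$ with positive entries. Choose $u$ with $V\cdot u=-w\cdot y/|y|$. The pairs $(V,u)$ and $(w,-y/|y|)$ have the same Gram matrix, so a rotation $R$ takes the first to the second. ∎

### D. The controller and the problem

**Assumption 1.** The leader is at rest, there are no disturbances, and $1/2\le\gamma<1<\iota$.

Let $e_i$ be the deviation of $\eta_i$ from its constant desired value, and let $\varepsilon=He$. Their position parts are $x$ and $z=Hx$. The virtual control of [2] is $-\alpha(\varepsilon)$, where

$$\alpha(\varepsilon)=k_1\varepsilon+k_2\varepsilon^{[\gamma]}+k_3\varepsilon^{[\iota]},\qquad k_1,k_2,k_3>0 .$$

We also allow each position block $z_i^{[\iota]}$ to be replaced by $\psi(z_i)$. The map $\psi$ is *admissible* if it is an odd $C^1$ homeomorphism of $\mathbb R^3$, positively homogeneous of degree $\iota$, with $z\cdot\psi(z)>0$ for $z\ne0$. By Lemma 1 with $W=e^THe$, every admissible choice makes the nominal loop $\dot e=-\alpha(He)$ fixed-time stable.

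Write the vehicle equations as $\ddot\eta=\Phi\upsilon+G\operatorname{sat}(\tau)$, where $G=J\operatorname{diag}(M_v,M_\omega)^{-1}$. The controller in Section IV of [2] is

$$\begin{aligned}s_2&=H(\dot e+\alpha-\mu),\\ \dot\mu&=-\mu+G(g(\tau)-\tau),\\ G\tau&=-\Phi\upsilon-\mu-\dot\alpha-\rho .\end{aligned}$$

Here $g(\tau)=\bar\tau\tanh(\tau/\bar\tau)$ in a channel with limit $\bar\tau$. The term $\rho$ is $\beta_s\operatorname{sign}(s_2)$ plus reaching and fuzzy terms that vanish at $s_2=0$. With $\varsigma=\operatorname{sat}-g$, differentiation gives

$$H^{-1}\dot s_2=G\varsigma(\tau)-\rho .$$

We study the motion on the intended sliding surface $s_2=0$, in the equivalent-control sense [14]. There $\mu=\dot e+\alpha$ and $\rho=G\varsigma(\tau)$, so

$$(f,m)=\sigma(c),\qquad c=-G^{-1}(\Phi\upsilon+\dot e+\alpha+\dot\alpha),\qquad\sigma=\operatorname{sat}\circ(\mathrm{id}+\varsigma)^{-1}.\tag{3}$$

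In each channel $\mathrm{id}+\varsigma$ is an odd increasing bijection, and $\sigma(c)=\bar\tau\operatorname{sign}c$ for $|c|\ge2\bar\tau$. Solutions of (2)–(3) are absolutely continuous and satisfy the equations almost everywhere. They are sliding motions of the full controller whenever $\|G\varsigma(\tau)\|_\infty\le\beta_s$.

*Problem:* A **runaway** is a solution of (2)–(3) on $[0,\infty)$ along which every $R_i$ converges, every $\omega_i$ tends to zero, and $x(t)/t\to w\ne0$. For which exponents can a runaway occur?

## III. Escape Patterns and the Critical Exponent

An **escape pattern** consists of attitudes $R_i$ and velocities $w_i$, not all zero, such that

$$w_i\in\mathcal F_i(R_i,\psi(\zeta_i)),\qquad\zeta=Hw .\tag{4}$$

It is *strict* if no $R_i^T\psi(\zeta_i)$ has a zero entry. Section IV shows that runaways yield patterns and that strict patterns yield runaways.

### A. The componentwise power

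**Theorem 1.** *Let $\psi(z)=z^{[\iota]}$.*

*(a) Let the box $V$ have ratio $r$, and let $\iota>\iota_c(r)$. A strict escape pattern exists in each of the following cases.*

- *The graph is any connected graph with $N\ge3$, all boxes equal $V$, and the pinning gains are small enough.*
- *The graph is any connected graph with unit weights and $N\ge N_0(\iota,r)$, only vehicle 1 is pinned, $b_1=1$, and the boxes are suitable multiples of $V$.*

*(b) If $\iota\le\log_224$ and $\iota\le\iota_c(r_i)$ for every $i$, there is no escape pattern.*

*(c) If every $r_i=1$, there is no escape pattern for any $\iota$.*

*Proof.* Define $\varphi=\arctan2^{\iota-1/2}-\arctan\sqrt2$. Then

$$\sqrt2\tan\varphi=\frac{2^\iota-2}{2^\iota+1},\qquad\sin\varphi=\frac{2^\iota-2}{\sqrt{3(4^\iota+2)}} .\tag{5}$$

Hence $\iota>\iota_c(r)$ if and only if $\varphi>\theta$.

**Step 1: Construction.** Let $o=(1,1,1)/\sqrt3$, and let $d^1,d^2,d^3$ be the three permutations of $(1,1,-2)$. They sum to zero and are orthogonal to $o$. Their powers nevertheless all lean the same way:

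$$-o\cdot\psi(d^j)=|\psi(d^j)|\sin\varphi>|\psi(d^j)|\sin\theta .\tag{6}$$

By Lemma 2(ii), it suffices to make each $w_i$ nearly parallel to $o$ and each $\zeta_i$ nearly parallel to some $d^j$. Vehicle $i$ then receives the box $(|w_i|/|V|)V$.

For the first case, divide the vehicles into three nonempty classes. For $i$ in class $j$, let $d_i$ be $d^j$ divided by the size of that class. Since $\sum_id_i=0$, the equation $Lu=d$ has a solution with all $u_i\perp o$. Put

$$w_i=|V|\frac{o+\delta u_i}{|o+\delta u_i|},\qquad\text{so that}\qquad\zeta_i=|V|\delta d_i+O(\delta^2)+b_iw_i .\tag{7}$$

Take $\delta$ small and all $b_i\le\delta^2$.

For the second case, fix $i$ and let $(h_k)$ be the $i$th row of $H^{-1}$, with sum $S_i$. This row is the potential of a unit current that enters at $i$ and leaves through the pin. Thus $1=h_1\le h_k\le h_i$, and $h$ changes by at most 1 along an edge.

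It follows that $S_i\ge N$. Summing along a path from $i$ to 1 also gives $S_i\ge h_i^2/2$. The weights $\pi_k=h_k/S_i$ therefore satisfy

$$\sum_k\pi_k^2\le\max_k\pi_k\le\sqrt{2/N}.$$

Choose $d_1,\dots,d_N$ independently and uniformly from $\{d^1,d^2,d^3\}$. Hoeffding's inequality [15] bounds the probability that a sum of independent centred variables with ranges $\ell_k$ exceeds $s$ in modulus by $2\exp(-2s^2/\sum\ell_k^2)$. Hence, except with probability $6N\exp(-\tfrac29\delta^4\sqrt{N/2})$, all entries of $\sum_k\pi_kd_k$ are at most $\delta^2$ in modulus, for every $i$. For large $N$ such a choice exists.

Set $\zeta_k=d_k+\delta o$ and $w=H^{-1}\zeta$. Then $w_i=S_i(\delta o+O(\delta^2))$, and a small $\delta$ depending only on $\iota$ and $r$ proves (a).

**Step 2: A planar inequality.** Let $1<\iota\le\log_224$, and put

$$\lambda=\frac{2^\iota+2^{1-\iota}}3>1,\qquad\kappa=\iota-\frac{\lambda+1}2 .$$

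As a function of $\iota$, $\kappa$ is concave. It vanishes at 1 and equals $\log_224-325/72>0$ at $\log_224$. Thus $\kappa\ge0$.

We claim that positive numbers $P,Q,X,Y$ satisfy

$$X\le2^\kappa(Q/P)^\lambda Y\ \Longrightarrow\ PX-QY\le\sqrt{P^2+Q^2}\sqrt{X^2+Y^2}\,\sin\varphi .\tag{8}$$

The quotient of $PX-QY$ by the two square roots is $\sin(\arctan(X/Y)-\arctan(Q/P))$. It is therefore enough to show that

$$F(t)=\arctan S-\arctan t\le\varphi,\qquad S=2^\kappa t^\lambda,\quad t>0 .$$

The derivative $F'$ has the sign of $E(t)=\lambda(t+1/t)-(S+1/S)$. Moreover,

$$tE'(t)=\lambda[(t-1/t)-(S-1/S)]$$

has the sign of $t-S$. So $E$ increases up to a point $t_1\le1$ and decreases afterwards. At $t=\sqrt2$ we have $S=2^{\iota-1/2}$, which gives $E=0$ and $F=\varphi$.

Consequently $E<0$ beyond $\sqrt2$. Before $\sqrt2$ it changes sign at most once, from negative to positive. Since $F(0+)=0$, the maximum of $F$ is $\varphi$.

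**Step 3: A sharp spatial inequality.** For the same exponents and all $w,z\in\mathbb R^3$, we claim that

$$w^{[\lambda/\iota]}\cdot z\ge0\ \Longrightarrow\ -w\cdot z^{[\iota]}\le|w||z^{[\iota]}|\sin\varphi .\tag{9}$$

By changing signs we may assume that all $w_k\ge0$. Coordinates with $w_kz_k=0$ may be deleted, since they only enlarge the right side. Write $Y_k=|z_k|^\iota$ and $\nu_k=(w_k^\lambda Y_k)^{1/\iota}$. The hypothesis becomes

$$\sum_{z_k<0}\nu_k\le\sum_{z_k>0}\nu_k .$$

If no $z_k$ is negative, (9) is trivial. Up to relabelling, two cases remain.

*Case $z_1,z_2>0>z_3$.* Put $Q=(w_1^2+w_2^2)^{1/2}$ and $Y=(w_1Y_1+w_2Y_2)/Q$, so that $Y^2\le Y_1^2+Y_2^2$. Since $\kappa\ge0$, the number $p=(\lambda-1)/(\iota-1)$ is at most 2. Hölder's inequality and the power mean inequality give

$$w_3^\lambda Y_3\le(\nu_1+\nu_2)^\iota\le QY(w_1^p+w_2^p)^{\iota-1}\le QY(2^{1-p/2}Q^p)^{\iota-1}=2^\kappa Q^\lambda Y .$$

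Now (8), with $P=w_3$ and $X=Y_3$, gives (9).

*Case where only $z_3$ is positive.* For the negative coordinates let $s_k=\nu_k/\sum_{l\ne3}\nu_l$. Then $\nu_k\le s_k\nu_3$, that is,

$$Y_k\le s_k^\iota(w_3/w_k)^\lambda Y_3=s_k^\kappa\left(\frac{\sqrt{s_k}\,w_3}{w_k}\right)^\lambda\sqrt{s_k}\,Y_3 .$$

Since $s_k^\kappa\le2^\kappa$, inequality (8) yields

$$w_kY_k-s_kw_3Y_3\le\sqrt{w_k^2+s_kw_3^2}\sqrt{Y_k^2+s_kY_3^2}\,\sin\varphi .$$

Summing over $k$, with $\sum s_k=1$ and the Cauchy–Schwarz inequality, gives (9).

**Step 4: An extreme vehicle.** We apply the usual maximum principle for consensus (compare [7]) to the velocities of a pattern. Any norm attains its maximum over $\operatorname{conv}\{0,w_1,\dots,w_N\}$ at an extreme point $w_*\ne0$.

If $w_i=w_*$ and $\zeta_i=0$, then (1) forces $b_i=0$ and $w_j=w_*$ for all neighbours $j$. The graph is connected and pinned, so some $i$ has $w_i=w_*$ and $\zeta_i\ne0$. By (1), every outward normal $n$ to the norm ball at $w_i$ satisfies $n\cdot\zeta_i\ge0$. The inequality is strict if the norm is strictly convex. Put $y=\zeta_i^{[\iota]}$.

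For (b), take the $\ell^q$ norm with $q=1+\lambda/\iota$. Its normal is $w_i^{[\lambda/\iota]}$. By (9), the cosine of the angle between $-w_i$ and $y'$ is at most $\sin\varphi$ for all $y'$ near $y$. This cosine has no local maximum with a value in $(0,1)$, so the bound is strict at $y$. Lemma 2(i) then gives $\theta_i<\varphi$, contrary to $\iota\le\iota_c(r_i)$.

For (c), take the norm $\max_n n\cdot w$ over the 18 unit vectors obtained from $(1,0,0)$ and $(1,1,0)/\sqrt2$ by permutations and sign changes. For these vectors, $n\cdot\zeta_i\ge0$ implies $n\cdot y\ge0$. By symmetry and scaling, write $w_i=(1,t,s)$ with $1\ge t\ge s\ge0$. A maximising $n$ satisfies

$$\frac{(n\cdot w_i)^2}{|w_i|^2}\ge\frac{\max\{1,(1+t)^2/2\}}{1+t^2+s^2}\ge\frac23 .$$

Use the first term for $t<1/2$ and the second for $t\ge1/2$. The last inequality is strict unless $t=s=1$.

In the strict case, splitting $w_i$ along $n$ gives $-w_i\cdot y<|w_i||y|/\sqrt3$. If $t=s=1$, then $w_i$ is a positive combination of three maximising normals, so $w_i\cdot y\ge0$. Both conclusions contradict Lemma 2(i), since $\sin\theta_i=1/\sqrt3$. ∎

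**Remark 1.** For the componentwise power, a pattern needs three vehicles, three dimensions and, if the boxes are identical, different attitudes.

- For $N=1$, $w_1\cdot\psi(\zeta_1)>0$. For $N=2$, let $\zeta_1$ have the larger $\ell^{\iota+1}$ norm. Since $0\le(H^{-1})_{12}\le(H^{-1})_{11}$, Hölder's inequality gives $w_1\cdot\psi(\zeta_1)\ge0$. Both contradict Lemma 2(i).
- If all $w_i$ are horizontal, use Step 4 with $q=1+1/\iota$. The sum $w_i^{[1/\iota]}\cdot\zeta_i\ge0$ has only two terms, so again $w_i\cdot\zeta_i^{[\iota]}\ge0$.
- Suppose that the box and the attitude $R$ are common. If $(R^T\psi(\zeta_i))_k>0$, then $(R^Tw_i)_k=-V_k$, and (1) gives $(R^T\zeta_i)_k\le0$. The opposite sign is symmetric. Hence $\zeta_i\cdot\psi(\zeta_i)\le0$ for all $i$, so $w=0$.

### B. All admissible high-order terms

**Theorem 2.** *An admissible $\psi$ excludes escape patterns for all graphs and boxes if and only if $\psi(z)$ is a positive multiple of $Az$ for all $z\ne0$, with one invertible matrix $A$. Otherwise some fleet has a strict pattern.*

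*Proof.* Suppose $\psi$ has this form. Then $A+A^T$ is positive definite, so $\sum_iw_i\cdot A\zeta_i=w^T(H\otimes A)w>0$ for $w\ne0$. In a pattern every term is nonpositive by Lemma 2(i).

Conversely, suppose that no fleet has a strict pattern. For a unit vector $o$, consider the open cone $U=\{z:o\cdot\psi(z)<0\}$.

Assume $0\in\operatorname{conv}U$. Then some $d_1,\dots,d_N\in U$ sum to zero. On any connected graph, solve $Lu=d$ and put $w_i=o+\delta u_i$ and $b_i=\delta^2$. For small $\delta$, every $w_i\cdot\psi(\zeta_i)$ is negative. Lemma 2(ii), with boxes of small angle, then gives a strict pattern, a contradiction.

Hence $0\notin\operatorname{conv}U$, and $U$ lies in an open half-space $\{n\cdot z<0\}$. Since $\psi$ is odd, it maps $n^\perp$ into $o^\perp$. The induced map between these two great circles is continuous and injective, and therefore onto.

Thus $\psi^{-1}$ induces a bijection of the real projective plane that takes lines onto lines. By the fundamental theorem of projective geometry [16], every such bijection is induced by an invertible linear map. So $\psi(z)$ is a nonzero multiple of $Az$. The multiplier is continuous on the connected set $\mathbb R^3\setminus\{0\}$, and replacing $A$ by $-A$ if necessary makes it positive. ∎

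## IV. Runaway of the Backstepping Sliding Mode Controller with Input Saturation

Assumption 1 holds throughout this section, and $\psi$ is admissible. Define

$$\xi_i=x_i+R_iD_{v,i}^{-1}M_{v,i}v_i,\qquad\hat y_i=R_i^T\psi(z_i)/|\psi(z_i)|.$$

The following lemma is proved in Appendix A.

**Lemma 3.** *Consider a solution of (2)–(3) on $[0,\infty)$ with all $\omega_i\to0$. Then $\xi-x$ and $\dot\xi$ are ultimately bounded. For every $\delta>0$ there is $\varrho>0$ such that, for all large $t$,*

$$|\xi_i(t+1)-\xi_i(t)-R_i(t)u|\le\delta$$

*for some $u$ with $|u_k|\le V_{ik}$. Moreover, $u_k=-V_{ik}\operatorname{sign}\hat y_{ik}(t)$ whenever $|z_i(t)|\ge\varrho$ and $|\hat y_{ik}(t)|\ge\delta$. The ultimate bounds and $\varrho$ do not depend on the solution.*

**Theorem 3.**

*(a) The limits $R_i,w_i$ of a runaway form an escape pattern.*

*(b) Suppose a strict pattern exists, and fix any positive gains $k_1,k_2,k_3,\beta_s$. For every large enough $\Lambda$, there are constant desired attitudes for which the full controller has a sliding motion that is a runaway.*

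*(c) If in addition no $M_{v,i}$ is a multiple of the identity, the choices in (b) can be made so that such runaways start from a nonempty open set of states $(\eta,\upsilon)$, with $\mu$ initialised on $s_2=0$.*

*Proof.* **Step 1: From a runaway to a pattern.** If $\zeta_i\ne0$, then $|z_i|\to\infty$ and $z_i/|z_i|\to\zeta_i/|\zeta_i|$. By Lemma 3, the distance from $\xi_i(t+1)-\xi_i(t)$ to $\mathcal F_i(R_i,\psi(\zeta_i))$ tends to zero. If $\zeta_i=0$, this set is the whole rotated box and the same holds. The set is closed and convex, and $w_i$ is the limit of the averages of these increments. This proves (a).

**Step 2: An exact runaway.** Put $v_i^*=R_i^Tw_i$ and $m_i^*=v_i^*\times M_{v,i}v_i^*$. If the $R_i$ are perturbed slightly with the $v_i^*$ fixed, the pattern remains strict. We may therefore assume that its Euler angles $\Theta_i^*$ are nonsingular and that no $\zeta_i$ has a zero entry. Consider

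$$x_i=(t+t_0)w_i,\qquad v_i=v_i^*,\qquad\Theta_i=\Theta_i^*,\qquad\omega_i=0 .\tag{10}$$

By (2), this motion requires the force $D_{v,i}v_i^*$ and the torque $m_i^*$. The force part of $c_i$ is

$$-k_3(t+t_0)^\iota\left(M_{v,i}R_i^T\psi(\zeta_i)+o(1)\right)\quad\text{as }t_0\to\infty,$$

uniformly in $t\ge0$. For large $t_0$ all force channels saturate, and (4) shows that they deliver the required force.

Let $G_\omega=TM_\omega^{-1}$, and let $\varepsilon^\Theta$ be the attitude part of $\varepsilon$. The torque part of $c_i$ is $m_i^*-G_{\omega,i}^{-1}\alpha(\varepsilon_i^\Theta)$. For $\Lambda>\max_i\|m_i^*\|_\infty$, it delivers $m_i^*$ provided that

$$\alpha(\varepsilon_i^\Theta)=-G_{\omega,i}\varsigma(m_i^*)=-\frac{G_{\omega,i}(m_i^*)^{[3]}}{3\Lambda^2}+O(\Lambda^{-4}).\tag{11}$$

The attitude part of $\alpha$ is bijective, so (11) determines $\varepsilon^\Theta$. With the desired attitudes $\Theta^*-H^{-1}\varepsilon^\Theta$, the motion (10) solves (2)–(3).

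Finally, $\varsigma(\tau)$ tends to zero in the torque channels as $\Lambda\to\infty$, and in the force channels as $t_0\to\infty$. Hence $\|G\varsigma(\tau)\|_\infty<\beta_s$ for large $\Lambda$ and $t_0$, which proves (b).

**Step 3: An open set of runaways.** All entries of $v_i^*$ are nonzero and $M_{v,i}$ is not scalar, so $m_i^*$ has at least two nonzero entries. With roll $\Theta_1$ and pitch $\Theta_2$,

$$Tu=\big(u_1+s\tan\Theta_2,\ \ u_2\cos\Theta_1-u_3\sin\Theta_1,\ \ s/\cos\Theta_2\big),$$

where $s=u_2\sin\Theta_1+u_3\cos\Theta_1$. No entry vanishes identically when $(u_2,u_3)\neq0$. The perturbation in Step 2 can thus also make every entry of $G_{\omega,i}(m_i^*)^{[3]}$ nonzero.

By (11), for large $\Lambda$ the vector $\varepsilon^\Theta$ has no zero entry, and

$$\alpha'(\varepsilon^\Theta)=h(K+o(1)),\qquad h=\Lambda^{2(1-\gamma)/\gamma},$$

where $K$ is a fixed positive diagonal matrix.

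Freeze the forces at their values in (10). Then $(\Theta,\dot\Theta,v)$ obeys an autonomous system that is smooth near its equilibrium. Put $\tilde\Theta=\Theta-\Theta^*$, $\tilde v=v-v^*$ and $\chi=\tilde\Theta+\dot{\tilde\Theta}$. In the torque channels $\sigma'\to1$ at the equilibrium as $\Lambda\to\infty$. The linearisation is therefore

$$\begin{aligned}\dot{\tilde\Theta}&=-\tilde\Theta+\chi,\\ \dot{\tilde v}&=-M_v^{-1}D_v\tilde v+C_0(\chi-\tilde\Theta),\\ \dot\chi&=-h(KH+o(1))\chi+O(|\tilde\Theta|+|\tilde v|+|\chi|),\end{aligned}$$

where $C_0$ and the $O$-constant do not depend on $\Lambda$.

We use the standard two-time-scale argument. For $\chi=0$, the system for $Z=(\tilde\Theta,\tilde v)$ is block triangular and Hurwitz. Add $\chi^TH\chi$ to a quadratic Lyapunov function for it. Since $HKH$ is positive definite, the derivative of the sum is at most

$$-|Z|^2+C|Z||\chi|-(c_0h-C)|\chi|^2$$

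for constants $c_0,C>0$. For large $\Lambda$ the equilibrium is thus locally exponentially stable.

Fix such a $\Lambda$. For small $\delta$ and large $t_0$, the actual forces equal the frozen ones as long as $(Z,\chi)$ is small and

$$|x-(t+t_0)w|<\delta(t+t_0).\tag{12}$$

Start in (12), with $(Z,\chi)$ so small that the frozen system keeps it small and keeps $|\dot x-w|<\delta$ for all time. Then (12) persists, as does $\|G\varsigma(\tau)\|_\infty<\beta_s$. Moreover $(Z,\chi)\to0$, so $\dot x\to w$. This proves (c). ∎

Since $\iota_c$ is increasing and $\iota_c(0.88)=\log_224$, Theorems 1 and 3 give the main result.

**Corollary 1.** *Fix $r\in(0,0.88]\cup\{1\}$ and the gains, and let $\psi(z)=z^{[\iota]}$. Among fleets with all $r_i\ge r$, a runaway exists for some graph, torque limit and desired attitudes if and only if*

$$\iota>\log_2\frac{2+r}{1-r}.$$

*For $0.88<r<1$ this condition is still sufficient, and $\iota>\log_224$ is necessary.*

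A stronger condition also excludes unsteady divergence.

**Theorem 4.** *Suppose that the angle between $z$ and $\psi(z)$ is less than $\min_i\theta_i$ for all $z\ne0$. Then there is a constant $C_*$ such that every solution of (2)–(3) on $[0,\infty)$ with all $\omega_i\to0$ satisfies $\limsup|x(t)|\le C_*$.*

*The hypothesis holds for the radial power $\psi(z)=|z|^{\iota-1}z$, with any boxes and any $\iota$. It holds for $z^{[\iota]}$ if $(\sqrt2/\mathrm e)\ln\iota<\min_i\theta_i$.*

*Proof.* Let $|z_i(t)|\ge\varrho$ in Lemma 3. Then $R_iu\in\mathcal F_i(R_i,y)$, where $R_i^Ty$ is $\hat y_i$ with its entries of modulus below $\delta$ replaced by zero. By Lemma 2(i), $|u|\ge V_{i,\min}$, and the angle between $-R_iu$ and $y$ is at most $\pi/2-\theta_i$.

For small $\delta$, the angle between $y$ and $z_i$ is below $\theta_i$ by a uniform margin. So there is $c_0>0$ with

$$z_i(t)\cdot(\xi_i(t+1)-\xi_i(t))\le-c_0|z_i(t)|.$$

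Let $W=\frac12\xi^TH\xi$. Since $H\xi-z$ and the increments of $\xi$ are ultimately bounded, for large $t$ we obtain

$$W(t+1)-W(t)\le-c_0\sum_i|z_i(t)|+C\le-c_1\sqrt{W(t)}+C' .$$

The constants do not depend on the solution, which gives $C_*$.

For the radial power the angle is zero. For the componentwise power, let $u(p)=z^{[p]}/|z^{[p]}|$, and let $z_1$ be an entry of largest modulus. Then $|u'(p)|^2$ is the variance of $\ln|z_k|$ under the weights $u_k^2$. With $s_k=|z_k/z_1|^p\le1$,

$$|u'(p)|^2\le p^{-2}\sum_{k=2,3}(s_k\ln s_k)^2\le\frac{2}{\mathrm e^2p^2}.$$

Integrating $|u'|$ from 1 to $\iota$ bounds the angle by $(\sqrt2/\mathrm e)\ln\iota$. ∎

**Remark 2.** Along the runaways of Theorem 3(b), $s_2$ is identically zero, and the fuzzy estimate of [2] decays under its leakage terms. Neither signal reveals the failure. The Lyapunov argument in [2] treats the virtual control as realised, whereas the sliding motion is $\dot e=-\alpha+\mu$. In (10), $\mu$ grows like $t^\iota$.

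## V. Results and Discussions

The numbers in this section are evaluations of the formulas above; no simulation is used. For each exponent in Table I, the threshold follows from (5) and is exact by Corollary 1.

**Table I. Speed ratios that permit a runaway**

| $\iota$ | $7/5$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| Possible exactly for $r$ below | $0.1756$ | $0.2164$ | $2/5$ | $2/3$ | $14/17$ |

Consider three vehicles on a triangle, with edge weights $a$ and all $b_i=1$. In both examples below, the velocities are the permutations of $w_3$, scaled to length $|V|$.

- Let $\iota=3$, $V=(2,1,0.5)$, $a=72$ and $w_3\propto(8,8,7)$. Then $\zeta_3\propto(80,80,-137)$. The cosine between $-w_3$ and $\psi(\zeta_3)$ is $0.276$, which exceeds $\sin\theta=0.218$.
- Let $\iota=7/5$ as in [2], $V=(2.5,0.2,0.2)$, $a=1000$ and $w_3\propto(25,25,24)$. Then $\zeta_3\propto(1025,1025,-1976)$. The cosine is $0.0826$, which exceeds $\sin\theta=0.0795$.

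Lemma 2(ii) gives a strict pattern in each case. The vehicles leave together and slowly spread apart, so each sees a consensus error almost perpendicular to its motion. The power tilts the corrective command forward. Saturation turns this tilt into full thrust along the fast axis, and the slow axes cannot close the formation.

The large edge weights make the pinning weak. By the second case of Theorem 1(a), a large fleet with unit weights and suitably scaled boxes has the same defect. This includes long chains pinned at one end, the topology used in [2].

The vehicle simulated in [2] has $V=(37.5,30,33.3)$, so $r\approx0.846$ and $\iota_c\approx4.20$. Its exponent $7/5$ is far below the threshold. For slender speed boxes the margin is small. To first order as $r\to0$, runaways exist when $\iota-1$ exceeds about $2.16r$, while Theorem 4 applies when $\iota-1$ is below about $1.36r$.

## VI. Conclusion

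Under Assumption 1, the componentwise power that provides fixed-time convergence can drive the sliding motion of a saturated formation to infinity. Steady runaways are possible above $\log_2\frac{2+r}{1-r}$, and this threshold is exact for $r\le0.88$ and $r=1$. A radial power keeps the nominal fixed-time property and removes these runaways for every fleet.

Two questions remain open. Exactness is not proved for $0.88<r<1$, where the threshold lies between $\log_224\approx4.58$ and $\iota_c(r)$. Unsteady divergence below the threshold is excluded only under the hypotheses of Theorem 4.

## Appendix A: Proof of Lemma 3

The cross products in (2) do no work, the damping is positive definite and the inputs are bounded. So $\upsilon$ and $\dot\upsilon$ are ultimately bounded, uniformly over solutions. The same follows for $\xi-x$, $\dot\xi$, $\dot z$ and $\ddot z$. By (2),

$$\dot\xi_i=R_iD_{v,i}^{-1}f_i+O(|\omega_i|).\tag{13}$$

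The singular part of $\dot\alpha$ is handled by a classical estimate for roots of differentiable functions (see [17]), which we prove in the form needed. Let $h$ be an entry of $z_i$, with $|\dot h|,|\ddot h|\le A$ on $[t,t+1]$. On each component interval of $\{\dot h\ne0\}$, $h$ is monotone, so

$$\int|h|^{-1/2}|\dot h|\le2\sqrt{2|\Delta h|},$$

where $\Delta h$ is the change of $h$ on that interval. If there is only one such interval, then $|\Delta h|\le A$. Otherwise $\dot h$ vanishes at an endpoint of each, and an interval of length $\ell$ has $|\Delta h|\le A\ell^2/2$. In both cases the total is at most $2\sqrt{2A}$.

For $1/2\le\gamma<1$ we have $|h|^{\gamma-1}\le1+|h|^{-1/2}$. Also, the derivative of $h^{[\gamma]}$ vanishes almost everywhere on $\{h=0\}$. Hence $\frac{d}{dt}z_i^{[\gamma]}$ is uniformly bounded in $L^1[t,t+1]$.

The force part $c_i^f$ of the command (3) therefore satisfies

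$$\int_t^{t+1}\left|c_i^f+k_3M_{v,i}R_i^T\psi(z_i)\right|\le C\left(1+|z_i(t)|^{\max\{1,\iota-1\}}\right).$$

On this interval $z_i$ changes by $O(1)$ and $R_i$ by $o(1)$. Dividing by $|\psi(z_i(t))|$, which has order $|z_i(t)|^\iota$, shows that $c_i^f/|\psi(z_i(t))|$ is arbitrarily close in $L^1$ to $-k_3M_{v,i}\hat y_i(t)$ once $|z_i(t)|$ and $t$ are large.

By Markov's inequality, each channel with $|\hat y_{ik}(t)|\ge\delta$ then has $f_{ik}=-\bar f_{ik}\operatorname{sign}\hat y_{ik}(t)$ outside a set of arbitrarily small measure. In these channels take $u_k=-V_{ik}\operatorname{sign}\hat y_{ik}(t)$. In all other cases take $u_k$ to be the mean of $(D_{v,i}^{-1}f_i)_k$ over $[t,t+1]$. Integrating (13) proves the lemma. ∎
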